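# Must Low Temperatures Multiply the Cost of Model Complexity in Contrastive Learning? A Balancing Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

For the contrastive loss with infinitely many negatives at temperature $\beta$, Chen et al. (2022) give an excess-risk bound in which the Rademacher complexity of the encoder class is multiplied by $e^{4/\beta}$. We replace this factor by $O(1/\beta)$, which is optimal, and do the same for the exponential factor in the confidence term. What remains is an additive term of order $D/n$, where $D\le e^{1/\beta}$ depends only on the temperature and the feature space. In fixed dimension, $D$ is polynomial in $1/\beta$.

Our learner selects an encoder from the class with a doubly stochastic loss, then fits a scalar offset on its features. Leaving the class in some such way is necessary: in high dimension, every learner confined to it pays an exponential factor. For $2^d$ encoders, our sample complexity is $O(d/(\beta\varepsilon)^2+D/\varepsilon)$. We match this up to a factor $\log^2(eD)$ for all small $\varepsilon\ge e^{-1/\sqrt\beta}$.

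## 1 Introduction

Contrastive learning trains an encoder $f:\mathcal X\to\mathbb R^k$ to distinguish two views $x,x^+$ of one data point from views $x'$ of other points. With infinitely many negatives, the loss is

$$\mathcal L_{\rm con}(f)=-\mathbb E\big[f(x)^\top f(x^+)/\beta\big]+\mathbb E_x\log\mathbb E_{x'}\,e^{f(x)^\top f(x')/\beta}.\tag{1}$$

Chen et al. [1] make this loss decomposable by attaching an auxiliary variable to each anchor. For $n$ data points and a class $\mathcal F$ with $\|f\|_\infty\le\kappa$, their Theorem 3 bounds the excess risk, with probability $1-\delta$, by

$$32k\kappa\,e^{4/\beta}\,\widehat{\mathcal R}_{n/2}(\mathcal F)+\Big(\frac{4k\kappa^2}{\beta}+2e^{2/\beta}\Big)\Big(\sqrt{\frac{4\log(2/\delta)}n}+\frac\delta2\Big).\tag{2}$$

Here $\widehat{\mathcal R}_m$ is the largest empirical Rademacher complexity of one output coordinate on $m$ points. At $\beta=0.1$, the factor $e^{4/\beta}$ exceeds $10^{17}$. Recent analyses of the same population loss [2, 3] also contain exponential terms (Appendix A).

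A sharper analysis alone cannot remove the exponential. A rare input can be mapped to a *hub*, a point close to almost every anchor. A tiny error in its estimated probability then changes every denominator in (1). We therefore subtract an offset from the score of each candidate, so that all candidates receive the same total softmax weight. Our contributions are as follows.

- We prove uniform convergence of the resulting balanced loss, with factor $1/\beta$ on the Rademacher complexity and no logarithmic loss (Theorem 2).
- We deduce an excess-risk bound for the original loss, with no exponential factor on either the complexity term or the $n^{-1/2}$ term (Theorem 3 and Corollary 4). It holds for every data distribution.
- We show that the factor $1/\beta$ is optimal, that the additive term is nearly optimal, and that no learner restricted to $\mathcal F$ has such a guarantee (Theorem 5).

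## 2 Balanced Contrastive Learning

### 2.1 Setup

A natural data point $\bar x$ has an unknown distribution. Given $\bar x$, the views $x,x^+$ are independent draws from an augmentation kernel $\mathcal A(\cdot|\bar x)$. A negative $x'$ is an independent copy of $x$. We observe $n=2m$ independent pairs $(x_i,x_i^+)$, one per natural data point.

Encoders take values in a compact subset $\mathcal Z$ of the Euclidean unit ball $\mathbb B\subset\mathbb R^k$. The proof of (2) also uses similarities bounded by one, and other radii follow by rescaling. To avoid measurability questions, $\mathcal F$ is countable. We write $\nu_f$ for the law of $f(x)$, and

$$s(z,z')=z^\top z'/\beta,\qquad K(z,z')=e^{-\|z-z'\|^2/(2\beta)}.$$

The letters $C,c$ denote positive absolute constants.

An *offset* is a bounded measurable function $b:\mathcal X\to\mathbb R$. Its loss is

$$\mathcal L_{\rm con}(f,b)=-\mathbb E\big[s(f(x),f(x^+))-b(x^+)\big]+\mathbb E_x\log\mathbb E_{x'}e^{s(f(x),f(x'))-b(x')}.$$

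Thus $\mathcal L_{\rm con}(f,0)=\mathcal L_{\rm con}(f)$.

Our bounds involve two quantities. The first is the vector Rademacher complexity

$$\mathfrak R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i\le m}\sum_{l\le k}\sigma_{il}f_l(x_i)\ \le\ k\,\widehat{\mathcal R}_m(\mathcal F),$$

where the $\sigma_{il}$ are independent uniform signs. The second is the *maximum diversity* [4] of the feature space,

$$D=\sup_{\nu}\Big(\iint K\,d\nu\,d\nu\Big)^{-1},$$

where $\nu$ ranges over probability measures on $\mathcal Z$. It counts the features that can be told apart at temperature $\beta$. By Lemma 6,

$$1\le D\le\min\big\{e^{1/\beta},\ e\,(1+2/\sqrt\beta)^k\big\}.$$

### 2.2 Auxiliary Variables on Both Sides

Each probability measure $\nu$ on $\mathbb B$ has a unique continuous *potential* $a_\nu$ such that

$$r_\nu(z,z'):=e^{s(z,z')-a_\nu(z)-a_\nu(z')}\quad\text{satisfies}\quad\int r_\nu(z,z')\,d\nu(z')=1\quad\text{for all }z\in\mathbb B.\tag{3}$$

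This is the symmetric Sinkhorn scaling [5]. Put $W(\nu)=2\int a_\nu\,d\nu$, and define the *balanced loss*

$$\mathcal L_{\rm bal}(f)=-\mathbb E\,s(f(x),f(x^+))+W(\nu_f).$$

The next statement is a quantitative form of the usual duality for entropic transport.

**Theorem 1.** *Let $\psi(t)=e^t+e^{-t}-2$. For every encoder $f$ and offset $b$,*

$$0\le\mathcal L_{\rm con}(f,b)-\mathcal L_{\rm bal}(f)\le\mathbb E\,\psi\big(b(x)-a_{\nu_f}(f(x))\big).$$

*In particular, $\mathcal L_{\rm bal}(f)=\min_b\mathcal L_{\rm con}(f,b)\le\mathcal L_{\rm con}(f)$.*

**On Decomposability** The empirical balanced loss on the first $m$ pairs is

$$\widehat{\mathcal L}_m(f)=-\frac1m\sum_{i}s(f(x_i),f(x_i^+))+\min_{u\in(0,\infty)^m}\Big\{\frac1{m^2}\sum_{i,j}u_iu_je^{s(f(x_i),f(x_j))}-\frac2m\sum_i\log u_i-1\Big\}.\tag{4}$$

The double sum includes $i=j$. The minimum equals $W$ of the empirical measure of $f(x_1),\dots,f(x_m)$ (Appendix B). As in [1], each sample has one auxiliary variable, and the objective in $(f,u)$ is a sum over pairs with unbiased minibatch gradients. Here $u_i$ weights sample $i$ both as an anchor and as a negative.

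### 2.3 The Learner

Given $\delta\in(0,1)$, let $\ell$ be the smallest odd integer at least $32\log(2/\delta)$.

- **Selection**: Let $\hat f$ minimize $\widehat{\mathcal L}_m$ over $\mathcal F$. If the minimization is approximate, its error is added to the bounds below.
- **Balancing**: From $\hat f(x_{m+1}),\dots,\hat f(x_n)$, form $\ell$ disjoint blocks of size $\lfloor m/\ell\rfloor$. For $z\in\mathbb B$, let $\nu_{j,z}$ be the empirical measure of block $j$ with $z$ appended. Set $h_j(z)=a_{\nu_{j,z}}(z)$.
- **Aggregation**: Return $\hat f$ and $\hat b(x)=\operatorname{median}_{j\le\ell}\,h_j(\hat f(x))$.

Evaluating $h_j$ requires one convex minimization of the form in (4). The offset depends on $x$ only through $\hat f(x)$, so the learned representation is still a member of $\mathcal F$.

## 3 Generalization

### 3.1 Upper Bounds

**Theorem 2.** *With probability at least $1-\delta$,*

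$$\sup_{f\in\mathcal F}\big|\widehat{\mathcal L}_m(f)-\mathcal L_{\rm bal}(f)\big|\le\frac C\beta\,\mathfrak R_m(\mathcal F)+\frac6\beta\sqrt{\frac{\log(2/\delta)}{2m}}+\frac{2D}m.$$

Our main result transfers this estimate to the contrastive loss.

**Theorem 3.** *For every data distribution, every $\beta>0$ and every even $n\ge2$, with probability at least $1-\delta$,*

$$\mathcal L_{\rm con}(\hat f,\hat b)\le\inf_{f\in\mathcal F,\ b}\mathcal L_{\rm con}(f,b)+\frac C\beta\,\mathfrak R_{n/2}(\mathcal F)+\frac{12}\beta\sqrt{\frac{\log(4/\delta)}n}+\frac{C\,D\log(2/\delta)}n.$$

The benchmark here is at most the benchmark $\inf_{\mathcal F}\mathcal L_{\rm con}(f)$ of [1]. For a direct comparison with (2), the offset can be stored in one extra, unnormalized coordinate.

**Corollary 4.** *Let $\hat g(x)=\big(\hat f(x),\ \sqrt n-\beta\hat b(x)/\sqrt n\big)\in\mathbb R^{k+1}$. With probability at least $1-\delta$, the loss (1) satisfies*

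$$\mathcal L_{\rm con}(\hat g)\le\inf_{f\in\mathcal F}\mathcal L_{\rm con}(f)+\frac C\beta\Big(k\,\widehat{\mathcal R}_{n/2}(\mathcal F)+\sqrt{\frac{\log(2/\delta)}n}\Big)+\frac{C\,D\log(2/\delta)}n.$$

Taking $\kappa=1$ in (2), both $e^{4/\beta}$ and $e^{2/\beta}$ have become $O(1/\beta)$. The last term decays as $1/n$ and does not grow with the class. For fixed $k$, the whole bound is polynomial in $1/\beta$.

### 3.2 Lower Bounds

Let $\mathcal Z$ be the unit sphere $\mathbb S^{k-1}$. A *problem* consists of input spaces, a known augmentation kernel and a class of at most $2^d$ encoders. A learner, possibly randomized, sees $n$ natural data points and returns $\hat f\in\mathcal F$ and an offset $\hat b$. It is *$\varepsilon$-accurate* if, for every data distribution,

$$\mathbb P\Big(\mathcal L_{\rm con}(\hat f,\hat b)\le\min_{f\in\mathcal F}\mathcal L_{\rm con}(f)+\varepsilon\Big)\ge\frac34 .$$

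Let $n^*$ be the least $n$ for which every problem has an $\varepsilon$-accurate learner. Define $n_0^*$ in the same way under the restriction $\hat b=0$.

**Theorem 5.** *Let $k\ge2$, $d\ge1$, $\beta\le1$ and $0<\varepsilon\le c$. Then*

$$n^*\le C\Big(\frac d{\beta^2\varepsilon^2}+\frac D\varepsilon\Big),$$

*and the following lower bounds hold:*

*(a) $n^*\ge c\,d/(\beta\varepsilon)^2$.*

*(b) $n^*\ge c\,D/\big(\varepsilon\log^2(eD)\big)$, provided $\varepsilon\ge e^{-1/\sqrt\beta}$.*

*(c) $n_0^*\ge c\,e^{\min\{k-1,\,1/\beta\}/18}\,d/\varepsilon^2$.*

Thus $n^*$ is determined up to a factor $O(\log^2(eD))$ when $e^{-1/\sqrt\beta}\le\varepsilon\le c$. If $D\le e^{1/\sqrt\beta}$, as holds for fixed $k$ and small $\beta$, this extends to all $\varepsilon\le c$, because $D/\varepsilon\le\varepsilon^{-2}$ in the remaining range. Part (c) serves only to show that the offset is needed, and we have not optimized its exponent.

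## 4 Conclusion

With a scalar offset, the sample cost of model complexity and the sample cost of resolving the feature space add, and only the second can be exponential in $1/\beta$. Our guarantee is statistical: like (2), it assumes that an empirical loss can be minimized over $\mathcal F$. The lower bounds concern learners that select one encoder from $\mathcal F$. We leave open whether combining several encoders can reduce the term $D/\varepsilon$, and the exact logarithmic factor in that term.

## A More Related Work

**Generalization of Contrastive Learning** Rademacher bounds for independent tuples with finitely many negatives begin with Saunshi et al. [6]. Lei et al. [7] improve their dependence on the number of negatives. For the limit (1), Li et al. [2] obtain the rate $O(M^{-1/2}+n^{-1/2})$ for deep networks with $M$ shared negatives. With $M$ fresh negatives per anchor, their bias term is $2e^{8/\beta}/M$ in our normalization. Whiteley [3] bounds this bias by $O(e^{4/\beta}/M)$ and gives complexity bounds that are stable in $M$. Fresh negatives consume $nM$ data points, so the costs of bias and complexity multiply. All these results concern predictors in $\mathcal F$, to which Theorem 5(c) applies. *To our knowledge, Theorem 3 is the first bound for (1) that separates the two costs in the total number of data points.*

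**Optimal Transport and Normalization** Contrastive losses with two marginal constraints were proposed in [8, 9], and Sinkhorn offsets were used for retrieval in [10]. Feydy et al. [5] prove convexity of the self-transport entropy, which gives the first inequality of Lemma 7. The Hilbert-space representation used in that lemma is developed in [11]. For a fixed cost, Rigollet and Stromme [12] prove an $O(1/n)$ bias with constants exponential in the inverse regularization, and Stromme [13] gives $n^{-1/2}$ bounds in terms of covering numbers. *We claim no novelty for balancing itself; our contribution is the uniform estimate over learned features and its consequences for (1).*

**Improper Learning and Proof Techniques** Improper prediction also removes an exponential constant in logistic regression [14], and appending the test point to the sample follows [15]. Maurer and Pontil [16] control nonlinear statistics by Gaussian complexities. The inequality $\tau\le D$ in Lemma 6 is a form of the maximum diversity theorem [4], which we prove directly. Goldfeld et al. [17] obtain lower bounds by placing a discrete entropy problem on a code. *Our main technical step is Lemma 8, which shows that the doubly stochastic matrix is stable enough in the features to control a Rademacher chaos with factor $1/\beta$.*

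## B Proof of Theorem 1

**Potentials** Consider entropic transport on $\mathbb B$ with cost $\frac12\|z-z'\|^2$ and regularization $\beta$. There is a pair of continuous dual potentials satisfying the marginal equations on all of $\mathbb B$, unique up to adding opposite constants [5, Propositions 1–2]. When both marginals are $\nu$, swapping the potentials gives another such pair. Hence there is exactly one symmetric pair $(\varphi,\varphi)$, and $a_\nu(z)=(\frac12\|z\|^2-\varphi(z))/\beta$ is the unique solution of (3).

Let $t=\log\int e^{-a_\nu}d\nu$. Since $|s|\le1/\beta$, equation (3) gives $|a_\nu-t|\le1/\beta$. Substituting this into the definition of $t$ gives $|2t|\le1/\beta$. Therefore

$$|a_\nu|\le\frac3{2\beta}.\tag{5}$$

For bounded $h$ and $\Delta=h-a_\nu$, equation (3) also gives

$$\begin{aligned}&2\int h\,d\nu+\iint e^{s(z,z')-h(z)-h(z')}d\nu\,d\nu-1-W(\nu)\\&\qquad=\iint r_\nu(z,z')\big(e^{-\Delta(z)-\Delta(z')}-1+\Delta(z)+\Delta(z')\big)d\nu\,d\nu\ \ge0,\end{aligned}\tag{6}$$

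with equality at $h=a_\nu$. The same computation over sample indices, with $u_i=e^{-h_i}$, identifies the minimum in (4).

*Proof of Theorem 1.* Let $\nu=\nu_f$, $\Delta=b-a_\nu\circ f$ and $r=r_\nu(f(x),f(x'))$. Since $x$, $x^+$ and $x'$ have the same law,

$$\mathcal L_{\rm con}(f,b)-\mathcal L_{\rm bal}(f)=\mathbb E\Delta+\mathbb E_x\log\mathbb E_{x'}\big[r\,e^{-\Delta(x')}\big].$$

Both $\mathbb E_xr$ and $\mathbb E_{x'}r$ equal one. By Jensen's inequality, the last term is at least $-\mathbb E\Delta$. By $\log y\le y-1$, it is at most $\mathbb Ee^{-\Delta}-1$. Finally, $\Delta\le e^\Delta-1$. □

## C Generalization

We first bound a trace. We then study how the potential changes with the measure and with the locations of its atoms.

**Lemma 6.** *(i) If $\mathcal Z$ is covered by $N$ balls of radius $\sqrt\beta$, then $D\le\min\{e^{1/\beta},eN\}$. One can take $N\le(1+2/\sqrt\beta)^k$.*

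*(ii) If $\mathcal Z=\mathbb S^{k-1}$, the uniform measure attains the supremum defining $D$, and $D\ge e^{1/\beta-1/(2k\beta^2)}$.*

*(iii) For every $\nu$ supported on $\mathcal Z$, the trace $\tau=\int r_\nu(z,z)\,d\nu(z)$ is at most $D$.*

*Proof.* Call $\iint K\,d\nu\,d\nu$ the energy of $\nu$.

(i) If $\nu$ is supported in a ball of radius $t$, independent draws satisfy $\mathbb E\|z-z'\|^2\le2t^2$. By Jensen's inequality, the energy is at least $e^{-t^2/\beta}$. Taking $t=1$ gives the first bound. For the second, partition $\mathcal Z$ into $N$ cells, each inside a ball of radius $\sqrt\beta$, with masses $p_j$. The energy is at least $e^{-1}\sum_jp_j^2\ge1/(eN)$. The bound on $N$ is the standard volume estimate.

(ii) The kernel $K$ is positive definite, so the energy is convex in $\nu$. It is also rotation invariant, so the uniform measure minimizes it. For uniform $\omega\in\mathbb S^{k-1}$, the odd moments of $\omega_1$ vanish and $\mathbb E\omega_1^{2j}\le(2j-1)!!/k^j$. Hence

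$$\mathbb Ee^{t\omega_1}\le e^{t^2/(2k)}.\tag{7}$$

Apply this to $D^{-1}=\mathbb Ee^{(\omega_1-1)/\beta}$.

(iii) Let $\rho(z)=r_\nu(z,z)^{1/2}$, so that $r_\nu(z,z')=\rho(z)\rho(z')K(z,z')$. The probability measure $\rho^2\nu/\tau$ has energy at least $1/D$. Therefore

$$\frac{\tau^2}D\le\iint r_\nu(z,z')\rho(z)\rho(z')\,d\nu\,d\nu\le\iint r_\nu(z,z')\frac{\rho(z)^2+\rho(z')^2}2\,d\nu\,d\nu=\tau.\qquad\square$$

For probability measures $\nu,\nu'$ on $\mathbb B$, define

$$Q_\nu(\nu')=\iint r_\nu\,d(\nu'-\nu)\,d(\nu'-\nu)=\iint r_\nu\,d\nu'd\nu'-1,$$

where the equality follows from (3). If $\nu$ is supported on $\mathcal Z$ and $\hat\nu$ is the empirical measure of $t$ independent draws from it, separating the diagonal terms gives

$$\mathbb E\,Q_\nu(\hat\nu)=\frac{\tau-1}t\le\frac Dt.\tag{8}$$

**Lemma 7.** *For all probability measures $\nu,\nu'$ on $\mathbb B$,*

$$0\le W(\nu')-2\int a_\nu\,d\nu'\le Q_\nu(\nu'),\qquad\int\psi(a_{\nu'}-a_\nu)\,d\nu'\le\frac14Q_\nu(\nu').$$

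*Proof.* The kernel $e^s$ is positive definite, so $e^{s(z,z')}=\langle\Phi(z),\Phi(z')\rangle$ for a continuous map $\Phi$ into a Hilbert space. Set

$$w=\int e^{-a_\nu}\Phi\,d\nu,\qquad w'=\int e^{-a_{\nu'}}\Phi\,d\nu',\qquad v=\int e^{-a_\nu}\Phi\,d\nu'.$$

By (3), $\langle w,\Phi(z)\rangle=e^{a_\nu(z)}$ and $\langle w',\Phi(z)\rangle=e^{a_{\nu'}(z)}$. Hence $\|w\|=\|w'\|=\langle v,w\rangle=1$. Also $\|v-w\|^2=Q_\nu(\nu')$.

We have $\int e^{a_\nu-a_{\nu'}}d\nu'=\langle w,w'\rangle\le1$, and Jensen's inequality gives the first inequality. The second is (6) for the measure $\nu'$ with $h=a_\nu$. For the third,

$$2+\int\psi(a_{\nu'}-a_\nu)\,d\nu'=\langle w+v,w'\rangle\le\|w+v\|=\sqrt{4+Q_\nu(\nu')}\le2+\frac14Q_\nu(\nu').\qquad\square$$

For $\mathbf z=(z_1,\dots,z_N)\in\mathbb B^N$, let $\nu_{\mathbf z}$ be its empirical measure, and put

$$a(\mathbf z)=\big(a_{\nu_{\mathbf z}}(z_i)\big)_{i\le N},\qquad P_{ij}(\mathbf z)=\frac1N\,r_{\nu_{\mathbf z}}(z_i,z_j).$$

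The matrix $P(\mathbf z)$ is symmetric, doubly stochastic and positive semidefinite. Write $\|\mathbf z\|$ for the Euclidean norm in $\mathbb R^{Nk}$, and $\|\mathbf z\|_{2,1}=\sum_i\|z_i\|$.

**Lemma 8.** *For $\mathbf z,\mathbf z'\in\mathbb B^N$ and $y\in[-1,1]^N$:*

*(i) $\|a(\mathbf z)-a(\mathbf z')\|\le\frac2\beta\|\mathbf z-\mathbf z'\|$.*

*(ii) $\|P(\mathbf z)y-P(\mathbf z')y\|\le\frac2\beta\|\mathbf z-\mathbf z'\|$.*

*(iii) $|W(\nu_{\mathbf z})-W(\nu_{\mathbf z'})|\le\frac2{N\beta}\|\mathbf z-\mathbf z'\|_{2,1}$.*

*(iv) $\operatorname{tr}P(\mathbf z')\le2\operatorname{tr}P(\mathbf z)+\frac2\beta\|\mathbf z-\mathbf z'\|_{2,1}$.*

*Proof.* Let $s_{ij}=s(z_i,z_j)$. The vector $a(\mathbf z)$ is the unique critical point of the strictly convex function

$$a\mapsto2\sum_ia_i+\frac1N\sum_{i,j}e^{s_{ij}-a_i-a_j}.$$

The Hessian there is $2(I+P)\succeq2I$. By the implicit function theorem, $a$ is smooth in $\mathbf z$.

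Differentiate along the segment from $\mathbf z$ to $\mathbf z'$, writing dots for derivatives. We have $|\dot s_{ij}|\le(\|\dot z_i\|+\|\dot z_j\|)/\beta$. Both the rows and the columns of $P$ sum to one, so

$$\sum_{i,j}P_{ij}\dot s_{ij}^2\le\frac4{\beta^2}\|\dot{\mathbf z}\|^2,\qquad\sum_{i,j}P_{ij}|\dot s_{ij}|\le\frac2\beta\|\dot{\mathbf z}\|_{2,1}.\tag{9}$$

Put $e_{ij}=\dot s_{ij}-\dot a_i-\dot a_j$, so that $\dot P_{ij}=P_{ij}e_{ij}$. Differentiating the row sums gives $\sum_jP_{ij}e_{ij}=0$. Equivalently,

$$(I+P)\dot a=q,\qquad q_i=\sum_jP_{ij}\dot s_{ij}.\tag{10}$$

(i) Since $P\succeq0$, we have $\|\dot a\|^2\le\|q\|^2\le\sum P_{ij}\dot s_{ij}^2$. Apply (9) and integrate.

(ii) The rows and columns of $(P_{ij}e_{ij})$ sum to zero, so $\sum P_{ij}e_{ij}^2=\sum P_{ij}e_{ij}\dot s_{ij}$. Cauchy–Schwarz then gives $\sum P_{ij}e_{ij}^2\le\sum P_{ij}\dot s_{ij}^2$. By Jensen's inequality in each row, $\|\dot Py\|^2\le\sum P_{ij}e_{ij}^2$. Apply (9) and integrate.

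(iii) Summing the coordinates of (10) gives $\dot W=\frac2N\sum\dot a_i=\frac1N\sum P_{ij}\dot s_{ij}$. Apply (9) and integrate.

(iv) Use primes for quantities at $\mathbf z'$. For $p,p'>0$, Cauchy–Schwarz applied to $\int_{p'}^pt^{-1/2}dt$ gives $4(\sqrt p-\sqrt{p'})^2\le(p-p')\log(p/p')$. Since $P-P'$ has zero row and column sums, the potentials cancel in the following sum:

$$4\sum_{i,j}\Big(\sqrt{P_{ij}}-\sqrt{P'_{ij}}\Big)^2\le\sum_{i,j}(P_{ij}-P'_{ij})\log\frac{P_{ij}}{P'_{ij}}=\sum_{i,j}(P_{ij}-P'_{ij})(s_{ij}-s'_{ij}).$$

The right side is at most $\frac4\beta\|\mathbf z-\mathbf z'\|_{2,1}$, because $|s_{ij}-s'_{ij}|\le(\|z_i-z'_i\|+\|z_j-z'_j\|)/\beta$. Now sum $P'_{ii}\le2P_{ii}+2(\sqrt{P_{ii}}-\sqrt{P'_{ii}})^2$ over $i$. □

### C.1 Proof of Theorem 2

For a set $T$ in Euclidean space, let $\mathsf B(T)=\mathbb E\sup_{t\in T}\langle\sigma,t\rangle$ and $\mathsf G(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$, where $\sigma$ has independent uniform signs and $g$ is standard Gaussian. We use three known results.

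- **Gaussian comparison** [18]. If $\Psi$ is $\Lambda$-Lipschitz on $T$, the Sudakov–Fernique inequality gives $\mathsf G(\Psi(T))\le\Lambda\mathsf G(T)$. Also $\mathsf B\le\sqrt{\pi/2}\,\mathsf G$.
- **Bernoulli decomposition** [19]. There is an absolute constant $L$ such that every $T$ with $\mathsf B(T)<\infty$ lies in a sum $T_1+T_2$ with $\sup_{t\in T_1}\|t\|_1\le L\,\mathsf B(T)$ and $\mathsf G(T_2)\le L\,\mathsf B(T)$.
- **Vector contraction** [20]. Composing a vector-valued class with a real $\Lambda$-Lipschitz function gives a class whose Rademacher complexity is at most $\sqrt2\Lambda$ times the vector Rademacher complexity.

*Proof.* Let $\widehat W(f)$ be $W$ of the empirical measure of $f(x_1),\dots,f(x_m)$.

**Step 1: bias.** Lemma 7 and (8) give

$$0\le\mathbb E\widehat W(f)-W(\nu_f)\le D/m\qquad\text{for every }f.\tag{11}$$

**Step 2: symmetrization.** Let $N=2m$, take independent $x_1,\dots,x_N$, and set

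$$T=\{(f(x_i))_{i\le N}:f\in\mathcal F\}\subset\mathcal Z^N.$$

For $\sigma\in\{\pm1\}^m$, put $U\sigma=(\sigma,-\sigma)$. This defines a linear map $U$ of norm $\sqrt2$. Let

$$\nu^\sigma_{\mathbf z}=\frac1N\sum_i\big(1+(U\sigma)_i\big)\delta_{z_i},\qquad X_{\mathbf z}(\sigma)=W(\nu_{\mathbf z}^\sigma)-W(\nu_{\mathbf z}^{-\sigma}).$$

The measures $\nu_{\mathbf z}^{\pm\sigma}$ are the empirical measures of complementary halves of $\mathbf z$. Jensen's inequality and random exchanges of $x_i$ with $x_{m+i}$ give, for either sign,

$$\mathbb E\sup_f\pm\big(\widehat W(f)-\mathbb E\widehat W(f)\big)\le\mathbb E\,\mathbb E_\sigma\sup_{\mathbf z\in T}X_{\mathbf z}(\sigma).\tag{12}$$

Apply Lemma 7 with reference measure $\nu_{\mathbf z}$, using the upper bound for $\nu^\sigma_{\mathbf z}$ and the lower bound for $\nu_{\mathbf z}^{-\sigma}$. For every $\mathbf z\in\mathbb B^N$, this yields

$$X_{\mathbf z}(\sigma)\le\frac4N\sigma^\top U^\top a(\mathbf z)+\frac1N\sigma^\top A(\mathbf z)\sigma,\qquad A(\mathbf z)=U^\top P(\mathbf z)U.\tag{13}$$

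**Step 3: reduction to a Gaussian average.** Condition on the $x_i$. Use the Bernoulli decomposition to write each $\mathbf z\in T$ as $t_1+t_2$. Let $\mathbf z^\circ$ be the projection of $t_2$ onto $\mathbb B^N$, and let $T^\circ$ be the set of these points. The projection is 1-Lipschitz on each block and fixes $\mathbf z$. Hence

$$\|\mathbf z-\mathbf z^\circ\|_{2,1}\le L\,\mathsf B(T),\qquad\mathsf G(T^\circ)\le L\,\mathsf B(T).$$

Put $\Gamma=L\,\mathsf B(T)/\beta$. Lemma 8(iii), applied to the two halves, gives

$$X_{\mathbf z}\le X_{\mathbf z^\circ}+4\Gamma/N.\tag{14}$$

The entries of $P$ are nonnegative, so $\operatorname{tr}A\le\operatorname{tr}P$. Lemma 6(iii) gives $\operatorname{tr}P(\mathbf z)\le D$ for $\mathbf z\in T$. By Lemma 8(iv),

$$\operatorname{tr}A(\mathbf z^\circ)\le2D+2\Gamma.\tag{15}$$

**Step 4: the linear and quadratic terms.** Lemma 8(i) and Gaussian comparison give

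$$\mathbb E_\sigma\sup_{\mathbf z\in T^\circ}\sigma^\top U^\top a(\mathbf z)\le\sqrt{\frac\pi2}\cdot\frac{2\sqrt2}\beta\,\mathsf G(T^\circ)\le2\sqrt\pi\,\Gamma.\tag{16}$$

For the quadratic term we use the standard decoupling identity. If $S$ is a uniform random subset of $[m]$, then

$$\sigma^\top A\sigma=\operatorname{tr}A+4\,\mathbb E_S\sum_{i\in S,\ j\notin S}A_{ij}\sigma_i\sigma_j.$$

Move $\mathbb E_S$ outside the supremum, and condition on $S$ and $(\sigma_j)_{j\notin S}$. The inner sum equals $\sum_{i\in S}\sigma_i(U^\top P(\mathbf z)y)_i$, where $y=U(\sigma_j\mathbf 1_{j\notin S})_{j\le m}$ is a fixed vector in $[-1,1]^N$. By Lemma 8(ii) and Gaussian comparison, its expected supremum over $T^\circ$ is at most $2\sqrt\pi\,\Gamma$.

Combining this with (13)–(16),

$$\mathbb E_\sigma\sup_{\mathbf z\in T}X_{\mathbf z}\le\frac{(4+2+8\sqrt\pi+8\sqrt\pi)\Gamma+2D}N\le\frac{35\,\Gamma}N+\frac Dm.$$

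Splitting the sample into halves shows $\mathbb E\,\mathsf B(T)\le N\mathfrak R_m(\mathcal F)$. Thus (12) is at most $35L\,\mathfrak R_m(\mathcal F)/\beta+D/m$.

**Step 5: positive pairs and concentration.** The function $s$ is $(\sqrt2/\beta)$-Lipschitz on $\mathbb B^2$. The class $(x,x^+)\mapsto(f(x),f(x^+))$ has vector complexity at most $2\mathfrak R_m(\mathcal F)$. By symmetrization and vector contraction, the first term of (4) has expected one-sided uniform deviation at most $8\mathfrak R_m(\mathcal F)/\beta$.

Replacing one pair changes that term by at most $2/(m\beta)$. By Lemma 8(iii), it changes $\widehat W(f)$ by at most $4/(m\beta)$. Apply McDiarmid's inequality to each of the two quantities $\sup_f\pm(\widehat{\mathcal L}_m(f)-\mathbb E\widehat{\mathcal L}_m(f))$, with failure probability $\delta/2$. Adding the bias (11) proves the theorem with $C=35L+8$. □

### C.2 Proof of Theorem 3

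*Proof.* By Theorem 2, with probability at least $1-\delta/2$,

$$\mathcal L_{\rm bal}(\hat f)\le\inf_{f\in\mathcal F}\mathcal L_{\rm bal}(f)+\frac{C}\beta\mathfrak R_m(\mathcal F)+\frac{12}\beta\sqrt{\frac{\log(4/\delta)}n}+\frac{4D}m.\tag{17}$$

Condition on the first $m$ pairs. Let $\nu=\nu_{\hat f}$ and $t=\lfloor m/\ell\rfloor+1\ge m/\ell$. The errors

$$E_j=\int\psi(h_j-a_\nu)\,d\nu,\qquad j\le\ell,$$

are independent. Block $j$ together with an independent test point consists of $t$ independent draws from $\nu$. Let $\hat\nu$ be their empirical measure. Exchangeability, Lemma 7 and (8) give

$$\mathbb E\,E_j=\mathbb E\int\psi(a_{\hat\nu}-a_\nu)\,d\hat\nu\le\frac D{4t}\le\frac{D\ell}{4m}.$$

Call $j$ good if $E_j\le2D\ell/m$. By Markov's inequality, each $j$ is good with probability at least $7/8$. By Hoeffding's inequality, at least $3\ell/4$ indices are good, except with probability at most $e^{-\ell/32}\le\delta/2$.

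Let $h$ be the pointwise median of the $h_j$. The function $\psi$ is even and increasing on $[0,\infty)$. So at each $z$, at least $\ell/2$ indices satisfy

$$\psi(h_j(z)-a_\nu(z))\ge\psi(h(z)-a_\nu(z)).$$

On the event above, at least $\ell/4$ of these indices are good. Therefore

$$\int\psi(h-a_\nu)\,d\nu\le\frac4\ell\sum_{j\text{ good}}E_j\le\frac{8D\ell}m.$$

Theorem 1 now gives $\mathcal L_{\rm con}(\hat f,\hat b)\le\mathcal L_{\rm bal}(\hat f)+8D\ell/m$. It also identifies the infimum in (17) with $\inf_{f,b}\mathcal L_{\rm con}(f,b)$. Since $\ell\le35\log(2/\delta)$, the result follows. □

*Proof of Corollary 4.* We have

$$\frac{\hat g(x)^\top\hat g(x')}\beta=s(\hat f(x),\hat f(x'))-\hat b(x')+\Big(\frac n\beta-\hat b(x)\Big)+\frac{\beta\,\hat b(x)\hat b(x')}n.$$

The term in parentheses depends only on the anchor and cancels in (1). By (5), the last term has absolute value at most $9/(4\beta n)$. Thus $|\mathcal L_{\rm con}(\hat g)-\mathcal L_{\rm con}(\hat f,\hat b)|\le9/(2\beta n)$, and Theorem 3 applies. □

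## D Proof of Theorem 5

Massart's finite-class lemma gives $\mathfrak R_m(\mathcal F)\le\sqrt{2d\log2/m}$. The upper bound then follows from Theorem 3 with $\delta=1/4$.

Below, $e_1$ is the first basis vector. Parts (b) and (c) use the identity augmentation. For unit-norm features, the loss is then

$$\mathcal L_{\rm con}(f)=\int\log\Big(\int K(z,z')\,d\nu_f(z')\Big)d\nu_f(z).\tag{18}$$

Parts (a) and (c) use a form of Assouad's argument. For $\theta,\theta'\in\{1,2\}^d$, let $d_H(\theta,\theta')$ be the fraction of coordinates in which they differ.

**Lemma 9.** *Let $0<\eta\le1/2$. Suppose each of $n$ independent observations contains, with probability $p$, a pair $(j,y)\in[d]\times\{1,2\}$. Here $j$ is uniform, and $y=\theta_j$ with conditional probability $(1+\eta)/2$. Suppose the observations carry no other information about $\theta$. If $n\le d/(40p\eta^2)$, no estimator satisfies $d_H(\hat\theta,\theta)\le1/10$ with probability at least $3/4$ for every $\theta$.*

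*Proof.* For parameters differing in one coordinate, the Kullback–Leibler divergence between the samples is

$$\frac{np}d\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3np\eta^2}d\le\frac3{40}.$$

By Pinsker's inequality, their total variation distance is at most $1/5$. Under a uniform prior, each coordinate is therefore wrong with probability at least $2/5$. An estimator as in the statement would have $\mathbb E\,d_H\le1/10+1/4<2/5$. □

### D.1 Proof of Part (a)

A natural data point is $(j,y,\zeta)$, with $(j,y)$ as in Lemma 9 for $p=1$ and $\zeta$ an independent uniform sign. A view is $(j,\xi_1,\xi_2)$, where $\xi_y=\zeta$ and the other coordinate is a fresh uniform sign. For $\theta'\in\{1,2\}^d$, let

$$f_{\theta'}(j,\xi_1,\xi_2)=\xi_{\theta'_j}\,e_1.$$

Every encoder has the uniform feature law on $\{\pm e_1\}$. By symmetry, its potential is constant on this set. Constant offsets cancel in the loss, so the zero offset is optimal by Theorem 1. Also

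$$\mathbb E\,f_{\theta'}(x)^\top f_{\theta'}(x^+)=\mathbb P(y=\theta'_j)=\frac{1+\eta}2-\eta\,d_H(\theta,\theta').$$

Hence $(f_{\theta'},b)$ has excess loss at least $\eta\,d_H(\theta,\theta')/\beta$ for every $b$. Take $\eta=10\beta\varepsilon$. By Lemma 9, an $\varepsilon$-accurate learner needs $n>d/(4000\beta^2\varepsilon^2)$. □

### D.2 Proof of Part (b)

Let $H$ denote Shannon entropy. We use the following consequence of Wu and Yang [21]. There are absolute constants $c_0\in(0,1)$ and $M_0$ such that, for $M\ge M_0$, every estimator of $H(p)$ from at most $c_0M/\log M$ samples has mean squared error at least $c_0^2$ for some distribution $p$ on $[M]$.

Put $\gamma=c_0/6$ and $\alpha=\varepsilon/\gamma$. We take $\varepsilon\le\gamma$, so $\alpha\le1$. For bounded $D$, the claim follows from (a). We may thus assume that $D$ exceeds any fixed constant, and in particular that $\beta<1$.

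**Step 1: a code away from $e_1$.** Let $t=\sqrt\beta$. The uniform measure has energy $1/D$. It gives mass at least $1/3$ either to the cap $\{z^\top e_1\le-t\}$ or to the slab $\{|z^\top e_1|<t\}$. Conditioning on that set gives a measure of energy at most $9/D$.

In the slab case, map $(u,\sqrt{1-u^2}\,\omega)$, with $\|\omega\|=1$, to the point $(-t,\sqrt{1-t^2}\,\omega)$ of the cap. The squared distance between two slab points is at most $5t^2+\|\omega-\omega'\|^2$. The squared distance between their images is at least $\|\omega-\omega'\|^2-4t^2$. The map therefore multiplies $K$ by at most $e^{9/2}$. In either case, the cap carries a measure of energy at most $C_1/D$, where $C_1=9e^{9/2}$.

Let $M=\lfloor\gamma D/(4C_1)\rfloor$, and draw $2M$ independent points from this measure. For some outcome, $\sum_{i\ne j}K(z_i,z_j)\le4M^2C_1/D\le M\gamma$. At least $M$ of the points then have off-diagonal row sum at most $\gamma$. Keep $M$ such points $z_1,\dots,z_M$, and put $z_0=e_1$. For $1\le j\le M$,

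$$\sum_{i\ge1,\ i\ne j}K(z_i,z_j)\le\gamma,\qquad K(z_0,z_j)\le e^{-1/\beta-1/\sqrt\beta}\le\frac\varepsilon D.\tag{19}$$

**Step 2: learning compares entropies.** Let $\mathcal X=\{0\}\cup[M]^2$. The input is $0$ with probability $1-\alpha$, and otherwise has law $p\otimes q$. The class has two encoders. Both map $0$ to $z_0$, and $f_1(i,j)=z_i$, $f_2(i,j)=z_j$.

The feature law of $f_1$ has weights $\pi=(1-\alpha,\alpha p)$. By (18), (19), $M\le D$ and $\log(1+u)\le u$,

$$\mathcal L_{\rm con}(f_1)\le-H(\pi)+\sum_{i\ne j}\pi_jK(z_i,z_j)\le-H(\pi)+3\varepsilon.$$

Equation (3) gives $\pi_i\,r_{\nu_{f_1}}(z_i,z_i)\le1$, that is, $2a_{\nu_{f_1}}(z_i)\ge1/\beta+\log\pi_i$. By Theorem 1,

$$\mathcal L_{\rm con}(f_1,b)\ge-H(\pi)\qquad\text{for every }b.$$

Here $H(\pi)=H(\alpha,1-\alpha)+\alpha H(p)$. The same statements hold for $f_2$ with $q$ in place of $p$.

Call the answer $f_1$ *valid* if $H(p)\ge H(q)-4\gamma$, and the answer $f_2$ *valid* if $H(p)\le H(q)+4\gamma$. The last two displays show that an $\varepsilon$-accurate learner gives a valid answer with probability at least $3/4$.

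**Step 3: comparisons give an estimator.** For known $q$, simulating the learner's input requires a $\mathrm{Binomial}(n,\alpha)$ number of samples from $p$. Answer arbitrarily if more than $12n\alpha$ are required. By Markov's inequality, the answer is still valid with probability at least $2/3$.

For each grid value $0,\gamma,2\gamma,\dots$ up to $\log M$, fix a distribution $q$ with that entropy. Take the majority answer over an odd number $R$ of independent batches, reusing the same batches for all grid values. By Hoeffding's inequality and a union bound, $R=O(\log\log M)$ suffices for all majority answers to be valid with probability at least $1-\gamma^2/\log^2M$.

Let $\widehat H$ be the largest grid value with answer $f_1$, or zero if there is none. If all answers are valid, then $|\widehat H-H(p)|\le5\gamma$. The error is always at most $\log M$. The mean squared error is thus at most $26\gamma^2<c_0^2$ for every $p$.

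It follows that $12n\alpha R>c_0M/\log M$. Hence $n\ge cD/(\varepsilon\log D\,\log\log D)$, which implies (b). □

### D.3 Proof of Part (c)

Put $\lambda=\frac13\min\{k-1,1/\beta\}$, $p=e^{-\lambda/6}$ and $u=\sqrt{1-\lambda\beta}\ge1/2$. Since $n_0^*\ge n^*$, part (a) lets us assume that $p$ is smaller than any fixed constant.

With probability $1-p$, the input is a *common* point $z=(u,\sqrt{\lambda\beta}\,\omega)$, where $\omega$ is uniform on $\mathbb S^{k-2}$. Otherwise it is a pair $(j,y)$ as in Lemma 9. The encoder $f_{\theta'}$ is the identity on common points. It maps $(j,y)$ to $-e_1$ if $y=\theta'_j$, and to the hub $e_1$ otherwise. The hub has mass

$$t=p\Big(\frac{1-\eta}2+\eta\,d_H(\theta,\theta')\Big)\in[p/4,\,3p/4].$$

For a common point $z$, let $A=\mathbb E\,K(z,z')$ with $z'$ an independent common point, and let $A_\pm=K(z,\pm e_1)$. These numbers do not depend on $z$. By (7) and direct computation,

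$$A\le e^{-\lambda+\lambda^2/(2(k-1))}\le e^{-5\lambda/6},\qquad A_+=e^{-\lambda/(1+u)}\ge e^{-2\lambda/3},\qquad A_-=e^{-2u/\beta}A_+\le A_+/2.$$

In particular, $A\le pA_+$. By (18), the loss is

$$\phi(t)=(1-p)\log\big((1-p)A+tA_++(p-t)A_-\big)+t\log Z_++(p-t)\log Z_-,$$

where

$$Z_+=(1-p)A_++t+(p-t)e^{-2/\beta},\qquad Z_-=(1-p)A_-+te^{-2/\beta}+p-t.$$

The argument of the first logarithm is at most $2pA_+$. We also have $t\le Z_+\le1$, $p-t\le Z_-\le1$, $Z_+'\ge0$ and $Z_-'\ge-1$. For small $p$ and $t\in[p/4,3p/4]$, it follows that

$$\phi'(t)\ge\frac{1-p}{4p}-\log\frac4p-1\ge\frac1{8p}.$$

The excess loss of $f_{\theta'}$ is therefore at least $\eta\,d_H(\theta,\theta')/8$. Take $\eta=80\varepsilon$. Lemma 9 gives $n_0^*>d/(40p\eta^2)$, which is (c). □
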